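# Twice the Slater Bound: The Sharp Box-Truncation Threshold for the Small-Step Primal-Dual Subgradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the constant-stepsize primal-dual subgradient method of Nedić and Ozdaglar for possibly nonsmooth convex programs with a compact domain and a Slater vector. The method truncates the multipliers at $B+r$, where $B$ is the Slater bound on the dual optimal solutions and $r>0$ is a margin. Its known feasibility estimate has an error level of order $\alpha/r$ for stepsize $\alpha$. We show that, for truncation to a box and sufficiently small stepsizes, the worst-case behavior changes at exactly $r=B$. For every $r<B$, a linear program attains the known error level. For every $r>B$, the error level is zero on all such programs, and the constraint violation of the averaged iterates is $O(1/(\alpha k))$. The reason is that, for small stepsizes, each multiplier is eventually at most $2B+\epsilon$. The required stepsize and the length of the transient are not explicit, but they depend only on $\epsilon$ and on norm bounds for the data, and not on the dimensions. For truncation to a Euclidean ball, we place the threshold radius between $2B$ and $2.126B$. In the 1-norm, the corresponding multiplier bound grows as the square root of the number of constraints.

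**Keywords:** primal-dual subgradient methods, Slater condition, constraint violation, lower bounds, nonnegative trigonometric sums.

## 1 Introduction

We consider the convex program

$$\text{minimize } f(x)\quad\text{subject to } g(x)\le 0,\ x\in X, \tag{1}$$

where $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are convex and $X$ is compact and convex. Its Lagrangian is $\mathcal L(x,\mu)=f(x)+\langle\mu,g(x)\rangle$. Our subject is the iteration

$$x_{k+1}=\mathcal P_X[x_k-\alpha\mathcal L_x(x_k,\mu_k)],\qquad \mu_{k+1}=\mathcal P_M[\mu_k+\alpha g(x_k)], \tag{2}$$

where $\mathcal L_x$ is a subgradient with respect to $x$, $\mathcal P$ denotes Euclidean projection, and $\alpha>0$ is a constant stepsize. We want to know how nearly feasible the averages $\hat x_k=\frac1k\sum_{i<k}x_i$ are.

The iteration goes back to Arrow, Hurwicz, and Uzawa [1], with $M=\mathbb R^m_+$. Nedić and Ozdaglar [9] used a Slater vector to compute a bound $B$ on the 1-norm of the dual optimal solutions. They then took $M$ to be one of the sets

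$$D=\{\mu\ge0:\|\mu\|\le B+r\},\qquad D_\infty=\{\mu\ge0:\|\mu\|_\infty\le B+r\}. \tag{3}$$

The box $D_\infty$ allows each multiplier to be updated separately. With $L$ a bound on the subgradients, their Proposition 2(a) has the form

$$\|g(\hat x_k)^+\|\le O\Big(\frac1{\alpha k}\Big)+\frac{\alpha L^2}{2r}. \tag{4}$$

(Their proof ends with $\alpha L^2/r$ as the last term. The factor 2 plays no role here.) This error level is positive for every finite $r$. They remove it by letting $r$ grow with the planned number of iterations, which gives the rate $1/\sqrt k$ [9, Proposition 3].

We show that the error level in fact disappears at a finite value of $r$. Our first result is a lower bound. For every $r<B$, a linear program in one variable attains the last term of (4), up to a factor $1+O(\alpha)$ (Proposition 1).

Our second and main result is that no program can extend this lower bound past $r=B$ for the box. Consider any program (1) with a Slater vector, and let $M$ be $\mathbb R^m_+$, $D$, or $D_\infty$. For every $\epsilon>0$ there are $\alpha_0$ and $T$ such that

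$$\|\mu_k\|_\infty\le 2B+\epsilon,\qquad \|\mu_k\|\le\kappa B+\epsilon\qquad\text{for }\alpha\le\alpha_0,\ k\ge T/\alpha, \tag{5}$$

where $\kappa=2.1253\ldots$ (Proposition 3). The numbers $\alpha_0$ and $T$ depend only on $\epsilon$ and on the bound $K$ for the data in Assumption 2. Consequently, for small stepsizes, a box with $r>B$ or a ball with $r>(\kappa-1)B$ gives constraint violation $O(1/(\alpha k))$ with no error level (Proposition 4).

The factor 2 is easy to explain for one linear constraint. The multiplier oscillates symmetrically about its optimal value and cannot become negative. With many constraints, oscillations of different frequencies can resonate. A single multiplier can then exceed $\|\mu^*\|$ by an arbitrarily large factor, where $\mu^*$ is the dual optimal solution. Also, $\|\mu_k\|_1$ can reach a multiple of $\sqrt m\,B$ arbitrarily late in a small-step run (Proposition 2). The proof of (5) controls these resonances through inequalities for trigonometric sums.

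Several earlier works bound multipliers under the Slater condition. For the dual subgradient method, which minimizes the Lagrangian exactly at each step, Nedić and Ozdaglar [8] obtain bounded multipliers and $O(1/k)$ violation. Yu and Neely [11] obtain $O(1/k)$ rates for smooth programs with a modified method. Yu, Neely, and Wei [12] treat nonsmooth programs with a linearized dual update. Their multiplier bound depends on the diameter of $X$, and their violation estimate retains a term proportional to the stepsize. Bernasconi, Castiglioni, and Celli [2] prove a self-bounding property of multipliers in online learning. A drift argument of this familiar kind, given in Lemma 1, already shows that a sufficiently large, data-dependent radius is never reached. Our contribution is a radius that depends on $B$ alone, with the best possible constant for the box.

Our work is also related to the study of saddle flows. Dafermos and Slemrod [3] showed that contraction semigroups act isometrically on their limit sets. Holding and Lestas [7] and Hauswirth et al. [6] showed that, for smooth problems, the limiting motions of saddle flows are linear. The program in Proposition 1 appears in [6, Section 7], where its continuous-time limit circle is described. We bound the size of all such motions, without smoothness, and transfer the bound to the discrete method.

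Section 2 contains the assumptions and basic relations, and Section 3 the lower bounds. Section 4 proves three trigonometric inequalities, which Section 5 applies to limits of runs of the method. Section 6 gives the multiplier and feasibility estimates. Section 7 states what remains open.

## 2 Preliminaries

### 2.1 Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean or Hilbert norm, $u^+$ for the componentwise positive part, and $z_k=(x_k,\mu_k)$. The mean of a function of time is

$$\operatorname{Av}\phi=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\phi(t)\,dt.$$

Let $\vartheta=0.73908\ldots$ be the solution of $\cos\vartheta=\vartheta$, and put $\kappa=\pi/(2\vartheta)<2.126$.

**Assumption 1** *(Slater Condition)* There is $\bar x\in X$ with $\gamma=\min_j\{-g_j(\bar x)\}>0$.

Let $f^*$ be the optimal value of (1), and let $\tilde q\le f^*$ be a known lower bound, such as a value of the dual function. Define

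$$B^*=\frac{f(\bar x)-f^*}{\gamma},\qquad B=\frac{f(\bar x)-\tilde q}{\gamma}\ge B^*.$$

Under Assumption 1, there is $\mu^*\ge0$ with $\mathcal L(x,\mu^*)\ge f^*$ for all $x\in X$. Taking $x=\bar x$ gives $\|\mu^*\|_1\le B^*$.

Throughout, $M$ is $\mathbb R^m_+$ or one of the sets (3) with $r>0$, so it contains $0$ and $\mu^*$. We assume $z_0\in X\times M$.

**Assumption 2** *(Bounded Data)* For some $K\ge1$ we have $\operatorname{diam}X\le K$, $\gamma\ge1/K$, and $\|\mu_0\|\le K$. Moreover,

$$\|g(x)\|\le K,\qquad\|\mathcal L_x(x,\mu)\|\le K(1+\|\mu\|)$$

for all $x\in X$, all $\mu\ge0$, and all subgradients.

Since $X$ is compact, every program and initial point satisfying Assumption 1 satisfy Assumption 2 for some $K$. The purpose of $K$ is to express uniformity. Note that $f$ varies by at most $K^2$ on $X$, so $B^*\le K^3$.

### 2.2 Basic Relations

Adding the two parts of [9, Lemma 1] gives, for $y\in X$ and $\nu\in M$,

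$$\|z_{k+1}-(y,\nu)\|^2\le\|z_k-(y,\nu)\|^2+2\alpha\big(\mathcal L(y,\mu_k)-\mathcal L(x_k,\nu)\big)+\alpha^2\big(\|\mathcal L_x(z_k)\|^2+\|g(x_k)\|^2\big). \tag{6}$$

We first derive a crude bound on the multipliers.

**Lemma 1** Let Assumptions 1 and 2 hold, and let $\alpha\le1/(13K^6)$. Then $\|\mu_k\|\le4K^3$ for all $k$.

**Proof.** We show by induction that $V_k=\|z_k-(\bar x,0)\|^2\le10K^6$. This holds for $k=0$.

If $\|\mu_k\|<2K^3$, then $\|\mu_{k+1}\|\le3K^3$, so $V_{k+1}\le K^2+9K^6$. Otherwise,

$$\mathcal L(\bar x,\mu_k)-f(x_k)\le K^2-\|\mu_k\|/K\le-K^2.$$

Since $\|\mu_k\|\le4K^3$, relation (6) gives $V_{k+1}\le V_k-2\alpha K^2+26\alpha^2K^8\le V_k$. ∎

Let $z(t)=(x(t),\mu(t))$ be the piecewise linear curve with $z(k\alpha)=z_k$. Put

$$P(t,s)=\tfrac12\|x(t)-x(s)\|^2,\qquad Q(t,s)=\tfrac12\|\mu(t)-\mu(s)\|^2,\qquad v(t)=\mathcal L(z(t))-f^*.$$

**Lemma 2** Under the hypotheses of Lemma 1, let $L=5K^4$. Then $x-\bar x$, $\mu$, and $v$ are bounded and Lipschitz, with constants depending only on $K$. Moreover:

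(a) For almost all $(t,s)$, we have $\partial_tP+\partial_sQ\le v(s)-v(t)+8\alpha L^2$.

(b) For all $t_0,\tau\ge0$, we have $\int_{t_0}^{t_0+\tau}\|\mu(t)\|_1\,dt\le(B^*+8\alpha KL^2)\tau+13K^7$.

**Proof.** On $X\times\{\mu\ge0:\|\mu\|\le4K^3\}$, the function $\mathcal L$ is $L$-Lipschitz in each argument, and $|\mathcal L-f^*|\le5K^4$. Both $x(t)$ and $\mu(t)$ move at speed at most $L$. This gives the first claim.

For $t\in(k\alpha,(k+1)\alpha)$ and $y\in X$, the projection and subgradient inequalities give

$$\langle\dot x,x(t)-y\rangle\le\langle\dot x,x_{k+1}-y\rangle\le\langle\mathcal L_x(z_k),y-x_{k+1}\rangle\le\mathcal L(y,\mu_k)-\mathcal L(z_k)+\alpha L^2.$$

Replacing $z_k$ by $z(t)$ costs at most $3\alpha L^2$. The same argument applies to the dual variable. Hence, for $\nu\in M$ with $\|\nu\|\le4K^3$,

$$\langle\dot x(t),x(t)-y\rangle\le\mathcal L(y,\mu(t))-\mathcal L(z(t))+4\alpha L^2,$$

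$$\langle\dot\mu(s),\mu(s)-\nu\rangle\le\mathcal L(z(s))-\mathcal L(x(s),\nu)+4\alpha L^2.$$

For (a), add these with $y=x(s)$ and $\nu=\mu(t)$. For (b), add them with $s=t$, $y=\bar x$, and $\nu=\mu^*$ to get

$$\frac{d}{dt}\,\tfrac12\|z(t)-(\bar x,\mu^*)\|^2\le\gamma\big(B^*-\|\mu(t)\|_1\big)+8\alpha L^2.$$

Now integrate, using $\frac12\|z-(\bar x,\mu^*)\|^2\le13K^6$. ∎

## 3 Lower Bounds

### 3.1 The Error Level below the Threshold

Fix $B>0$ and consider

$$\text{minimize } -Bx\quad\text{subject to } x\le0,\ x\in[-2B,2B]. \tag{7}$$

With $\bar x=-B$ and $\tilde q=f^*=0$, the Slater bound equals $B$. Both sets in (3) are the interval $[0,B+r]$.

**Proposition 1** Let $r>0$, $r\ne B$, and $s=\min\{r,B\}$. Apply (2) to (7) with $M=[0,B+r]$, starting from $(0,B-s)$. For all sufficiently small $\alpha$, the following hold with absolute implied constants.

(a) If $r<B$, then
$$g(\hat x_k)=\frac{\mu_k-\mu_0}{\alpha k}+(1+O(\alpha))\frac{\alpha r}{2}+O\Big(\frac rk\Big).$$

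(b) If $r>B$, then $f(\hat x_k)-f^*=(1+O(\alpha))\,\alpha B^2/2+O(B^2/(\alpha k))$.

(c) The least bound on the subgradients along the run is $L=(1+O(\alpha))s$. Also, $\mu_k\ge B+s$ at least once in every $O(1/\alpha)$ iterations.

**Proof.** Let $\sigma=1$ if $r<B$ and $\sigma=-1$ otherwise. Put

$$\zeta_k=\xi_k+iu_k=\sigma\big(x_k+i(\mu_k-B)\big).$$

The endpoint of $M$ nearer to $B$ corresponds to $u=s$. As long as no other boundary is met,

$$\zeta_{k+1}=(1+i\alpha)\zeta_k-i\delta_k,\qquad\delta_k=(u_k+\alpha\xi_k-s)^+.$$

We show that this recursion satisfies

$$s\le|\zeta_k|\le(1+O(\alpha))s\qquad\text{for all }k. \tag{8}$$

For small $\alpha$, this also shows that no other boundary is ever met.

Call a step a *cut* if $\delta_k>0$. Call a state *regular* if $s\le|\zeta|\le s\sqrt{1+\alpha^2}$. The initial state is regular. A step that is not a cut rotates $\zeta$ by $\varphi=\arctan\alpha$ and divides its modulus by $\cos\varphi$.

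From a regular state, a cut occurs within $N=\lceil2\pi/\varphi\rceil$ steps. Otherwise one of the next $N$ states would have argument within $\varphi/2$ of $\pi/2$, and hence $u\ge s\cos(\varphi/2)/\cos\varphi>s$. Up to and including the first cut, the modulus is at most $s(1+\alpha^2)^{(N+1)/2}=(1+O(\alpha))s$.

A cut requires $\xi_k>0$, and it produces $u_{k+1}=s$ and $\xi_{k+1}>-\alpha s$. While $u=s$ and $\xi>0$, each step is a cut and lowers $\xi$ by $\alpha s$. Thus, within $O(1/\alpha)$ steps, we reach a regular state with $u=s$ and $-\alpha s<\xi\le0$. Repeating the argument proves (8).

From such a state there is no cut while the argument lies in $[\pi/2,3\pi/2]$. The orbit therefore comes within angle $\varphi/2$ of $3\pi/2$, where $u<-s$. Both $u=s$ and $u<-s$ thus occur in every $O(1/\alpha)$ steps, which proves (c).

Finally, $|\zeta_{k+1}|^2=(1+\alpha^2)|\zeta_k|^2-\delta_k(2s+\delta_k)$ and $\delta_k=O(\alpha s)$. Summing and using (8),

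$$\sum_{l<k}\delta_l=(1+O(\alpha))\frac{\alpha^2ks}{2}+O(\alpha s).$$

Substituting in $\alpha\sum_{l<k}\xi_l=u_k-u_0+\sum_{l<k}\delta_l$ gives (a) and (b). ∎

For $r<B$, the limiting violation is $(1+O(\alpha))\alpha L^2/(2r)$, which is the last term of (4). For $r>B$, part (c) shows that neither constant in (5) can be smaller than 2. Part (b) shows that enlarging $r$ does not remove the error level of order $\alpha L^2$ from the *cost*.

### 3.2 Overshoot with Many Constraints

The next example shows that the choice of norms in (5) matters.

**Proposition 2** Let $N\ge3$ be odd and $m=N^2+N-1$. There is a linear program of the form (1), with a Slater vector and a unique dual optimal solution, such that

$$B^*=\|\mu^*\|_1=2N-1,\qquad\|\mu^*\|=\sqrt N.$$

It has an initial point with the following property. For every $T$ and all sufficiently small $\alpha$, method (2) with $M=\mathbb R^m_+$ has iterations $k,k'\ge T/\alpha$ at which

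$$\|\mu_k\|_1\ge\frac{\sqrt m}{9}B^*,\qquad\|\mu_{k'}\|_\infty\ge\frac{\sqrt N}{4}\|\mu^*\|.$$

**Proof.** Let $F\ge0$ be the Fejér kernel of degree $d=(N-1)/2$. It has mean 1, and $F(0)=d+1$. Define

$$\nu^j(t)=\tfrac12+\tfrac12F(t-2\pi j/N),\qquad j=0,\dots,N-1.$$

The component of $\nu(t)$ of frequency $l$ lies in the plane $V_l$ spanned by $(\cos(2\pi jl/N))_j$ and $(\sin(2\pi jl/N))_j$. The planes $V_1,\dots,V_d$ are mutually orthogonal.

Let $\iota:\mathbb R^N\to\mathbb R^m$ be the isometry that replaces the coordinate $\nu^0$ by $N^2$ copies of $\nu^0/N$. Put $\mu(t)=\iota\nu(t)$ and $\mu^*=\iota\mathbf1$. Let $\Omega$ be the symmetric matrix equal to $lI$ on $\iota V_l$ and to $I$ on the orthogonal complement of these planes. Take

$$f(x)=-\langle\mu^*,\Omega x\rangle,\qquad g(x)=\Omega x,\qquad\bar x=-\Omega^{-1}\mathbf1.$$

Let $X$ be a cube centered at 0 whose interior contains $\bar x$ and the periodic curve $x(t)=\Omega^{-1}\dot\mu(t)$. Since $\mathcal L(x,\mu)=\langle\mu-\mu^*,\Omega x\rangle$, the vector $\mu^*$ is the unique dual optimal solution, $f^*=0$, and $B^*=\|\mu^*\|_1$.

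The pair $(x(t),\mu(t))$ solves $\dot x=-\Omega(\mu-\mu^*)$, $\dot\mu=\Omega x$, and stays in the interior of $X\times M$. Started from $(x(0),\mu(0))$, method (2) is the Euler scheme for this system. It converges uniformly on bounded time intervals as $\alpha\to0$.

At times $t\in2\pi\mathbb Z$, we have $\|\mu(t)\|_1>N^2/4>NB^*/8\ge\sqrt mB^*/9$. At times $t\in2\pi/N+2\pi\mathbb Z$, one coordinate equals $(N+3)/4>N/4$. ∎

## 4 Trigonometric Inequalities

The first inequality limits the variance of a nonnegative trigonometric sum.

**Lemma 3** Let $p(t)=c+\sum_\omega b_\omega\cos(\omega t+\theta_\omega)\ge0$, where the sum is over countably many distinct positive frequencies and $b_\omega\ge0$. If $\sum b_\omega\le U$ and $c\le U$, then

$$\sum_\omega b_\omega^2\le2cU-c^2.$$

**Proof.** If all $b_\omega\le c$, then $\sum b_\omega^2\le cU\le2cU-c^2$.

Otherwise, let $\lambda$ be the largest of the finitely many frequencies with $b_\lambda>c$. Choose $t_0$ with $\cos(\lambda t_0+\theta_\lambda)=-1$, and average $p$ over the points $t_0+2\pi l/\lambda$, $l\ge1$. Only the multiples of $\lambda$ survive, so

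$$\sum_{l\ge2}b_{l\lambda}\ge b_\lambda-c.$$

Each coefficient in this sum is at most $c$. Also, $\operatorname{Av}[p(t)(1-\cos(\omega t+\theta_\omega))]\ge0$ gives $b_\omega\le2c$ for every $\omega$. Therefore

$$\sum_\omega b_\omega(2c-b_\omega)\ge b_\lambda(2c-b_\lambda)+c(b_\lambda-c)=c^2+(b_\lambda-c)(2c-b_\lambda)\ge c^2.$$

The claim follows from $\sum b_\omega\le U$. ∎

The second inequality limits cancellation between two frequencies, whether or not they resonate.

**Lemma 4** For distinct $\omega,\omega'>0$ and all real $a,b,d,\theta,\theta'$,

$$\operatorname{Av}\big|d+a\cos(\omega t+\theta)+b\cos(\omega't+\theta')\big|\ge\tfrac12\sqrt{a^2+b^2}.$$

**Proof.** After rescaling and shifting, the function is

$$h(t)=d+a\cos(\rho t+\theta)+b\sin t,$$

with $0<\rho<1$, $a,b\ge0$, and $a^2+b^2=1$. Put $I=\frac\pi2\operatorname{Av}|h|$. We must show $I\ge\pi/4=0.78539\ldots$. We derive several bounds that are linear in $(a,b)$, and then combine them.

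*Sign tests.* Multiply $h$ by $\operatorname{sgn}\sin t$ or by $\operatorname{sgn}\cos(\rho t+\theta)$ and take means. The Fourier series of the square wave gives

$$I\ge b,\qquad I\ge\begin{cases}a-\rho b&\text{if }1/\rho\text{ is an odd integer},\\ a&\text{otherwise.}\end{cases} \tag{9}$$

*Pairing around the zeros of $\sin t$.* Let $C_k=\cos(k\pi\rho+\theta)$ and $S_k=\sin(k\pi\rho+\theta)$, and write $\operatorname{av}$ for the mean over $k$. For $0\le s\le\pi/2$,

$$\tfrac12\big(|h(k\pi+s)|+|h(k\pi-s)|\big)=\max\big\{|d+aC_k\cos\rho s|,\ |b\sin s-(-1)^kaS_k\sin\rho s|\big\}.$$

Bound the maximum from below by $\operatorname{sgn}(C_k)(d+aC_k\cos\rho s)$ for $s\le|C_k|$, and by $b\sin s-(-1)^kaS_k\sin\rho s$ for $s>|C_k|$. Integrating over $s$ gives

$$I\ge\operatorname{av}\Big[dC_k+aC_k\frac{\sin\rho C_k}{\rho}+b\cos C_k-(-1)^kaS_k\frac{\cos\rho C_k-\cos(\rho\pi/2)}{\rho}\Big].$$

Since $0<\rho<1$, we have $\operatorname{av}C_k=\operatorname{av}(-1)^kS_k=0$ and $\operatorname{av}C_k^2=\frac12$. The first term therefore contributes zero. The second contributes at least $a\sin\rho/(2\rho)$, because $C\sin\rho C\ge C^2\sin\rho$ for $|C|\le1$. The third contributes at least $b\cos(1/\sqrt2)\ge0.76\,b$, because $y\mapsto\cos\sqrt y$ is convex on $[0,1]$.

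For the fourth term, expand $\cos\rho C_k$ to second order. The identity $4\sin\phi\cos^2\phi=\sin\phi+\sin3\phi$ shows that $\operatorname{av}(-1)^kS_kC_k^2$ vanishes unless $\rho=1/3$. In that case its modulus is at most $1/4$. The Taylor remainder contributes at most $a\rho^3\max_k|S_kC_k^4|/24\le0.012\,a\rho^3$ in modulus. Hence

$$I\ge\Big(\frac{\sin\rho}{2\rho}-0.012\rho^3-\frac{\mathbf 1_{\{\rho=1/3\}}}{24}\Big)a+0.76\,b. \tag{10}$$

The coefficient of $a$ is at least $0.408$ for all $\rho$. It is at least $0.44$ for $\rho=1/3$, and at least $0.49$ for $\rho\le1/5$.

*The resonance $\rho=1/3$.* Here the shift $t\mapsto t+3\pi$ changes the sign of $h-d$. By convexity, we may take $d=0$.

At the three times $t$, $t+2\pi$, $t+4\pi$, the value of $\sin t$ is the same. Let $X_1\ge X_2\ge X_3$ be the three values of $\cos(t/3+\theta)$. Then $X_2=\sin\psi$ and $X_1-X_3=\sqrt3\cos\psi$, where $\psi$ is uniformly distributed on $[-\pi/6,\pi/6]$ as $t$ varies. We have

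$$\sum_{l=1}^3|aX_l+b\sin t|\ge a(X_1-X_3)+\max\{0,\ b|\sin t|-a|X_2|\}.$$

Taking means gives

$$I\ge\max\Big\{\frac{\sqrt3}{2}a,\ (\sqrt3-1)a+\frac b3\Big\}. \tag{11}$$

*Combining the bounds.* A linear form that is at least $\pi/4$ at both ends of an arc of the unit quarter circle is at least $\pi/4$ on the whole arc. Put $b_0=\sqrt{1-\pi^2/16}=0.6189\ldots$. The following table covers all cases.

| $\rho$ | Range of $b$ | Bound from (9)–(11) | Both end values are at least |
|---|---|---|---|
| any | $[\pi/4,1]$ | $b$ | $\pi/4$ |
| any | $[b_0,\pi/4]$ | $0.408a+0.76b$ | $0.790$ |
| $1/\rho$ not an odd integer | $[0,b_0]$ | $a$ | $\pi/4$ |
| $1/5,1/7,\dots$ | $[0,8/17]$ | $a-b/5$ | $0.788$ |
| $1/5,1/7,\dots$ | $[8/17,b_0]$ | $0.49a+0.76b$ | $0.790$ |
| $1/3$ | $[0,7/25]$ | $\sqrt3a/2$ | $0.831$ |
| $1/3$ | $[7/25,1/\sqrt3]$ | $(\sqrt3-1)a+b/3$ | $0.790$ |
| $1/3$ | $[1/\sqrt3,b_0]$ | $0.44a+0.76b$ | $0.798$ |

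∎

The last inequality is needed only for the Euclidean norm. Its part (a) is the classical sign-function estimate for a trigonometric polynomial of degree one.

**Lemma 5** Let $G(c,A)=\operatorname{Av}|c+A\cos t|$ for $A\ge0$.

(a) We have $G(c,A)\ge(|c|+A)/\kappa$.

(b) For square-summable sequences, $\sum_iG(c_i,A_i)^2\ge G\big((\sum c_i^2)^{1/2},(\sum A_i^2)^{1/2}\big)^2$.

**Proof.** (a) We may assume $c\ge0$. Testing against $\operatorname{sgn}(\cos t+\sin\vartheta)$ gives $G\ge\frac2\pi(c\vartheta+A\cos\vartheta)=(c+A)/\kappa$.

(b) Let $\phi(y)=G(\sqrt y,1)^2$. For $\sqrt y=\sin\psi$ with $0<\psi<\pi/2$,

$$\phi'(y)=G(\sin\psi,1)\,\frac{2\psi}{\pi\sin\psi}.$$

This increases to 1 as $y\uparrow1$, and $\phi(y)=y$ for $y\ge1$. So $\phi$ is convex. Hence $G(c,A)^2=A^2\phi(c^2/A^2)$ is a continuous, convex, positively homogeneous function of $(c^2,A^2)$. It is therefore subadditive. ∎

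## 5 Limit Curves

To obtain estimates that do not depend on the dimensions, we take limits of the inner products of the iterates. Describing a run by its inner products is familiar from performance estimation [5]. Curves with property (14) below belong to the theory of nonexpansive curves [4].

### 5.1 Definition and Compactness

Let $H_1,H_2$ be separable real Hilbert spaces. A *limit curve of level $\beta$* consists of a bounded Lipschitz curve $z=(x,\mu):\mathbb R\to H_1\oplus H_2$, a bounded Lipschitz function $v$, and a unit vector $e\in H_2$, subject to two conditions. First, with $P$ and $Q$ defined as in Section 2.2,

$$\partial_tP+\partial_sQ\le v(s)-v(t) \tag{12}$$

in the sense of distributions. Second, the function $p(t)=\langle e,\mu(t)\rangle$ satisfies

$$p\ge0,\qquad\int_{t_0}^{t_0+\tau}\big(p+\|\mu-pe\|\big)\,dt\le\beta\tau+C \tag{13}$$

for some constant $C$, all $t_0$, and all $\tau\ge0$.

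We use the following compactness principle. Take a sequence of triples $(z,v,e)$, possibly in different spaces, defined on intervals that exhaust $\mathbb R$. Suppose they have common bounds, Lipschitz constants, and constant $C$. Suppose also that they satisfy (13) with levels tending to $\beta$, and (12) with additive errors tending to zero.

By the Arzelà–Ascoli theorem, along a subsequence the functions

$$\langle x(t),x(s)\rangle,\qquad\langle\mu(t),\mu(s)\rangle,\qquad\langle e,\mu(t)\rangle,\qquad v(t)$$

converge locally uniformly. Limits of positive semidefinite kernels are positive semidefinite, so the limits are the corresponding functions of a new triple. Conditions (12) and (13) involve only these functions and pass to the limit. The new triple is thus a limit curve of level $\beta$.

Adding (12) to the same relation with $t$ and $s$ exchanged gives $(\partial_t+\partial_s)(P+Q)\le0$. Hence

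$$t\mapsto\|z(t+\tau)-z(t)\|\ \text{ is nonincreasing for every }\tau. \tag{14}$$

We call a limit curve *stationary* if these functions are constant.

### 5.2 Stationary Curves

The next lemma shows that different frequencies move the multipliers in orthogonal directions. Its first step is the standard description of a bounded screw line [10].

**Lemma 6** Let $z$ be a stationary limit curve. Then $\bar z=\operatorname{Av}z$ exists, and $U=\|z(t)-\bar z\|$ is constant. Let $\bar\mu$ be the $H_2$-component of $\bar z$. There are a decomposition $\mu=\nu+w$, a number $R\ge0$, and an orthonormal basis $(e_i)$ of $H_2$ such that:

(a) The coordinates of $\nu$ are $\nu^i(t)=\bar\mu^i+A_i\cos(\omega_it+\theta_i)$, where $A_i\ge0$, $\omega_i>0$, and $\sum A_i^2+R^2=U^2$.

(b) If $i\ne l$, $A_iA_l>0$, and $\omega_i=\omega_l$, then $\theta_i-\theta_l=\pm\pi/2$.

(c) We have $w(t)\perp\nu(t)-\bar\mu$ and $\operatorname{Av}\big|\|w\|^2-R^2/2\big|=0$. Also, $\operatorname{Av}\langle w,y\rangle^2=0$ for every $y\in H_2$.

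**Proof.** Let $E$ be the closed span of the differences $z(t)-z(s)$. By stationarity, time shifts define a strongly continuous orthogonal group $T_\tau$ on $E$. They also define affine isometries of $z(0)+E$ that preserve the bounded set $z(\mathbb R)$, and hence fix its circumcenter $\bar z$. Thus

$$z(t)-\bar z=T_t(z(0)-\bar z).$$

Every vector fixed by the group is orthogonal to all differences, and so is zero. The mean ergodic theorem gives $\bar z=\operatorname{Av}z$.

We next use the division into primal and dual variables. By stationarity, (12) and its transposed version add up to an equality, so both are equalities. Subtracting them,

$$(\partial_t-\partial_s)(P-Q)=2v(s)-2v(t).$$

Let $J(x,\mu)=(-x,\mu)$, so that $2(Q-P)=\langle J(z(t)-z(s)),z(t)-z(s)\rangle$. Integrating the last equation shows that

$$\langle Jz(t),z(s)\rangle=\phi(t+s)+\psi(t)+\psi(s)$$

for some functions $\phi$ and $\psi$. Let $S$ be the compression of $J$ to $E$, which is self-adjoint. Taking differences in $t$ and in $s$ removes $\psi$. It follows that $\langle ST_\tau y,y'\rangle=\langle Sy,T_\tau y'\rangle$ on $E$, that is,

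$$ST_\tau=T_{-\tau}S. \tag{15}$$

For $\omega>0$, let

$$E_\omega=\{y\in E:(T_\tau+T_{-\tau})y=2\cos(\omega\tau)y\ \text{ for all }\tau\}.$$

Let $E_c$ be the orthogonal complement of these spaces in $E$. By the spectral theorem,

$$z(t)-\bar z=\sum_\omega z_\omega(t)+z_c(t)$$

is a countable orthogonal sum of terms of constant norm. Each $z_\omega(t)\in E_\omega$ is a sinusoid of frequency $\omega$, and $z_c(t)\in E_c$ has a spectral measure without atoms. Wiener's lemma says that the Fourier transform of a finite measure without atoms has mean square zero. Hence $\operatorname{Av}\langle z_c,y\rangle^2=0$ for every $y$.

By (15), $S$ commutes with $T_\tau+T_{-\tau}$. It therefore preserves each $E_\omega$, and also $E_c$. Let $\Pi$ be the projection onto $H_2$. For $y,y'\in E$,

$$2\langle\Pi y,\Pi y'\rangle=\langle y,y'\rangle+\langle Sy,y'\rangle.$$

Thus the spaces $\Pi E_\omega$ and $\Pi E_c$ are mutually orthogonal. Moreover, (15) gives

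$$2\|\Pi T_ty\|^2=\|y\|^2+\langle Sy,T_{2t}y\rangle. \tag{16}$$

Put $w=\Pi z_c$ and $R=\|z_c\|$. Then (16) and Wiener's lemma give (c).

Each $\Pi z_\omega$ traces an ellipse, possibly degenerate. Its coordinates along the principal axes are sinusoids whose phases differ by $\pi/2$. Taking means in (16) shows that the squares of their amplitudes add up to $\|z_\omega\|^2$. Collect all axes with nonzero amplitude and extend them to an orthonormal basis, with $A_i=0$ on the added vectors. This gives (a) and (b). ∎

We can now bound the radius of a stationary motion. The radius $U$ includes the primal part of the motion, which will be important in Section 5.3.

**Lemma 7** A stationary limit curve of level $\beta$ satisfies

$$\langle e,\bar\mu\rangle+U\le2\beta,\qquad\|\bar\mu\|+U\le\kappa\beta.$$

**Proof.** Put $c=\langle e,\bar\mu\rangle$, $o_i=\langle e,e_i\rangle$, and $p_0=\langle e,\nu\rangle$. By Lemma 6(c), the functions $p-p_0$ and $\|\mu\|^2-\|\nu\|^2-R^2/2$ have mean absolute value zero. In particular, the negative part of $p_0$ is an almost periodic function with mean zero. So $p_0\ge0$.

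From (13) and $\|\mu\|\le p+\|\mu-pe\|$, we obtain

$$\beta\ge c+\operatorname{Av}\sqrt{\|\nu\|^2-p_0^2+R^2/2},\qquad\beta\ge\operatorname{Av}\sqrt{\|\nu\|^2+R^2/2}. \tag{17}$$

We prove the first claim. If $U\le c$, it follows from $\beta\ge c$. Assume $U>c$. The amplitudes of $p_0$ add up to at most $\sum|o_i|A_i\le U$. By Lemma 6(b), their squares add up to $\sum o_i^2A_i^2$. Lemma 3 therefore gives

$$U^2-\sum_io_i^2A_i^2\ge(U-c)^2. \tag{18}$$

Since $\sum o_i^2=1$, Lagrange's identity gives

$$\|\nu\|^2-p_0^2=\sum_{i<l}(o_l\nu^i-o_i\nu^l)^2.$$

Each term involves at most two frequencies, and

$$\operatorname{Av}|o_l\nu^i-o_i\nu^l|\ge\tfrac12\sqrt{o_l^2A_i^2+o_i^2A_l^2}.$$

For distinct frequencies, this is Lemma 4. For equal frequencies, Lemma 6(b) shows that the function is a constant plus one sinusoid of amplitude $(o_l^2A_i^2+o_i^2A_l^2)^{1/2}$. The bound then holds even with $2/\pi$ in place of $1/2$.

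The mean of an $\ell^2$-norm is at least the $\ell^2$-norm of the means of the absolute values. Together with (17) and (18), this gives

$$(\beta-c)^2\ge\frac14\sum_iA_i^2(1-o_i^2)+\frac{R^2}2\ge\frac14\Big(U^2-\sum_io_i^2A_i^2\Big)\ge\frac{(U-c)^2}{4}.$$

Since $\beta\ge c$, we conclude that $c+U\le2\beta$.

For the second claim, apply the same property of the $\ell^2$-norm to the second relation in (17). Since $R^2/2\ge4R^2/\pi^2=G(0,R)^2$, Lemma 5 gives

$$\beta^2\ge\sum_iG(\bar\mu^i,A_i)^2+G(0,R)^2\ge G(\|\bar\mu\|,U)^2\ge\frac{(\|\bar\mu\|+U)^2}{\kappa^2}.\qquad\blacksquare$$

### 5.3 General Curves

A general limit curve is controlled by the stationary motions in its distant past.

**Lemma 8** Every limit curve of level $\beta$ satisfies $p(0)\le2\beta$ and $\|\mu(0)\|\le\kappa\beta$.

**Proof.** By (14), the limit

$$\Delta(\tau)=\lim_{t\to-\infty}\|z(t+\tau)-z(t)\|$$

exists, and $\|z(t)-z(s)\|\le\Delta(t-s)$ for all $t,s$. For any $t_l\to-\infty$, the compactness principle applies to the shifts $z(t_l+\cdot)$. It gives a stationary limit curve of level $\beta$ with distances $\Delta(t-s)$.

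For any such stationary curve $y$,

$$\langle y(t)-\bar y,y(s)-\bar y\rangle=U^2-\tfrac12\Delta(t-s)^2.$$

Taking the mean in $t$ gives $\operatorname{Av}\Delta^2=2U^2$. The distance $\eta_W$ between $\bar y$ and the average of $y$ over $[0,W]$ satisfies

$$\eta_W^2=U^2-\frac1{2W^2}\int_0^W\!\!\int_0^W\Delta(t-s)^2\,dt\,ds.$$

Thus $U$ and $\eta_W$ do not depend on the sequence $t_l$, and $\eta_W\to0$ as $W\to\infty$.

Fix $W$, and let $z_W(t)=(x_W(t),\mu_W(t))$ be the average of $z$ over $[t,t+W]$. The variance identity gives

$$\|z(0)-z_W(t)\|^2=\frac1W\int_t^{t+W}\|z(0)-z(s)\|^2ds-\frac1{2W^2}\int_t^{t+W}\!\!\int_t^{t+W}\|z(s)-z(s')\|^2ds\,ds'.$$

The first term is at most $\frac1W\int_t^{t+W}\Delta(s)^2ds$, whose mean over $t<0$ is $2U^2$. The subtracted term tends to $U^2-\eta_W^2$ as $t\to-\infty$. Hence there are $t_l\to-\infty$ with

$$\limsup_l\|\mu(0)-\mu_W(t_l)\|\le\sqrt{U^2+\eta_W^2}\le U+\eta_W.$$

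Pass to a stationary limit along a subsequence. By Lemma 7,

$$\lim_l\langle e,\mu_W(t_l)\rangle\le2\beta-U+\eta_W,\qquad\lim_l\|\mu_W(t_l)\|\le\kappa\beta-U+\eta_W.$$

Therefore $p(0)\le2\beta+2\eta_W$ and $\|\mu(0)\|\le\kappa\beta+2\eta_W$. Let $W\to\infty$. ∎

## 6 Estimates for the Primal-Dual Method

### 6.1 Bounds on the Multipliers

We now return to the discrete method and prove the main result.

**Proposition 3** For every $K\ge1$ and $\epsilon>0$, there are $\alpha_0\in(0,1/(13K^6)]$ and $T>0$ with the following property. Let Assumptions 1 and 2 hold, with any $n$ and $m$. Let $M$ be $\mathbb R^m_+$, $D$, or $D_\infty$, with any $r>0$. Then every run of (2) with $\alpha\le\alpha_0$ satisfies

$$\|\mu_k\|_\infty\le2B^*+\epsilon,\qquad\|\mu_k\|\le\kappa B^*+\epsilon\qquad\text{for all }k\ge T/\alpha.$$

**Proof.** Suppose the claim fails for some $K$ and $\epsilon$. Then there are programs and runs with stepsizes $\alpha_l\to0$, and indices $k_l$ with $\alpha_lk_l\to\infty$, at which one of the bounds fails. Passing to a subsequence, we may assume that the same bound always fails. We may also assume that $B^*_l\in[0,K^3]$ converges to some $\beta$.

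In each run, let $e$ be the coordinate vector of a largest component of $\mu_{k_l}$. Translate $\bar x$ to the origin, and shift time so that iteration $k_l$ occurs at $t=0$. Since $\mu\ge0$ and $e$ is a coordinate vector,

$$p\ge0,\qquad p+\|\mu-pe\|\le\|\mu\|_1.$$

Lemma 2 and the compactness principle now give a limit curve of level $\beta$. It satisfies $p(0)\ge2\beta+\epsilon$ or $\|\mu(0)\|\ge\kappa\beta+\epsilon$, contradicting Lemma 8. ∎

By Proposition 1(c), the constant 2 is optimal, and the best Euclidean constant lies in $[2,\kappa]$. By Proposition 2 and $\|\mu\|_1\le\sqrt m\|\mu\|$, the best constant for the 1-norm lies between $\sqrt m/9$ and $\kappa\sqrt m$, for the values of $m$ in that proposition.

### 6.2 The Threshold for the Margin

**Proposition 4** Let Assumptions 1 and 2 hold. Let $\epsilon>0$, and take $\alpha_0$ and $T$ from Proposition 3. Suppose that $\alpha\le\alpha_0$ and that one of the following holds:

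- $M=D_\infty$ and $r>B+\epsilon$;
- $M=D$ and $r>(\kappa-1)B+\epsilon$;
- $M=\mathbb R^m_+$.

Put $C=(T+1)K+4K^3$ and $L=5K^4$. Then, for all $k\ge1$:

(a) The constraint violation satisfies
$$\|g(\hat x_k)^+\|\le\frac{C}{\alpha k}.$$

(b) The cost satisfies
$$-\frac{B^*C}{\alpha k}\le f(\hat x_k)-f^*\le\frac{K^2}{\alpha k}+\alpha L^2.$$

**Proof.** (a) Let $k_0=\lceil T/\alpha\rceil$, so that $\alpha k_0\le T+1$. For $k\le k_0$, the claim follows from $\|g\|\le K$.

For $i\ge k_0$, Proposition 3 shows that $\mu_{i+1}$ satisfies the norm constraint of $M$, if there is one, strictly. It is therefore also the projection onto the orthant:

$$\mu_{i+1}=(\mu_i+\alpha g(x_i))^+\ge\mu_i+\alpha g(x_i).$$

For $k>k_0$, summation and convexity give the componentwise inequality

$$\alpha k\,g(\hat x_k)\le\alpha\sum_{i<k_0}g(x_i)+\mu_k.$$

By Lemma 1, the right-hand side has norm at most $C$.

(b) We follow [9, Proposition 2(b),(c)]. The lower bound follows from $\mathcal L(\hat x_k,\mu^*)\ge f^*$, $\|\mu^*\|\le B^*$, and part (a). For the upper bound, sum (6) with $y$ a primal optimal solution and $\nu=0$. Then use $\mathcal L(y,\mu_i)\le f^*$ and the convexity of $f$. ∎

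Propositions 1 and 4 together locate the threshold. Consider the rule $r=\lambda B$ for the box, on programs with a compact domain, a Slater vector, and $B>0$. If $\lambda>1$, every such program has violation $O(1/k)$ at every sufficiently small constant stepsize. If $0<\lambda<1$, program (7) has a positive error level at every sufficiently small constant stepsize.

## 7 Conclusions

For compact convex programs with a Slater vector and small constant stepsizes, we determined when the feasibility error level of the box-truncated method of Nedić and Ozdaglar can be removed. Their error level is attained whenever the truncation radius is below twice the Slater bound, and it is zero whenever the radius is above it. In the latter case a fixed radius gives the feasibility rate $1/k$, compared with $1/\sqrt k$ for the horizon-dependent radius in [9]. The error level in the cost remains of order $\alpha$.

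Three points are left open. For the Euclidean ball with more than one constraint, we have only placed the threshold radius in $[2B,\kappa B]$. We have not decided the boundary case $r=B$. Finally, $\alpha_0$ and $T$ come from a compactness argument, so we have no explicit estimate of their dependence on $K$ and $\epsilon$.
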